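# Null Central Limit Theorems for Six Normal-Theory Likelihood Ratio Tests with High-Dimensional Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Qi (2015) obtained null central limit theorems (CLTs) for six classical likelihood ratio test (LRT) statistics of normal populations. We remove the normality assumption. The observations need only be independent with log-concave densities. They may have different laws, and neither symmetry nor independence of coordinates is assumed. The dimension $p$ tends to infinity at any rate and is smaller than each sample size. The number of samples is fixed, and in the block test the largest block holds at most a fixed fraction, less than one, of the coordinates. In all six CLTs the normal-theory variance is unchanged, and the centering moves by an explicit combination of Mardia kurtoses. Estimating this term gives tests of asymptotically correct size. The results hold for a wider class of laws, defined by moment, density and cumulant bounds.

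**Keywords:** Likelihood ratio test, central limit theorem, high-dimensional data, log-concave distribution, kurtosis, robustness.

**AMS Subject Classification:** Primary 62H15; secondary 62H10, 60F05.

## 1 Introduction

The classical tests on mean vectors and covariance matrices were derived for normal populations. Their critical values have been recalculated for a dimension $p$ that grows with the sample size $n$, but mostly still under normality, which is hard to check in high dimensions.

Take the sphericity test as an example, with statistic $V_n$. For normal data, Jiang and Yang (2013) prove that $\log V_n$ is asymptotically normal when $p/n\to y\in(0,1]$. Jiang and Qi (2015) need only $p\to\infty$ and $p<n-1$. Both papers treat five other tests in the same way, starting from exact moment formulas. Comments (1) and (4) in Section 4 of Jiang and Qi (2015) raise the question of what happens without normality.

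For normal data, Qi et al. (2019), Dette and Dörnemann (2020) and Guo and Qi (2024) allow many blocks or groups. Chen and Jiang (2018) study alternatives, and Zhao (2026) gives sharp rates for the correlation determinant.

For non-normal data, most work assumes that an observation is a linear image of independent components; see Bai et al. (2009) and Wang and Yao (2013). The closest paper to ours is Dörnemann (2023). It treats three of the six tests for i.i.d. components with $4+\varepsilon$ moments, known mean, and $p/n$ bounded away from $0$ and $1$. Wang et al. (2018) and Li et al. (2026) treat a single nearly singular determinant, again with independent entries. For dependent coordinates, CLTs for linear spectral statistics of one sample covariance matrix are given by Guédon et al. (2013) for a special class of isotropic vectors, by Hu et al. (2019) for elliptical laws, and by Yin and Zhou (2026) under structural conditions on fourth moments.

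We prove all six null CLTs for a class of populations that contains every log-concave density. The results go beyond the work above in three respects.

1. The ratio $p/n$ may tend to $0$ or to $1$, and $p=n-1$ is allowed.
2. Each observation may have its own law, with dependent coordinates.
3. The null hypotheses concern only means and covariances. Blocks may be uncorrelated but dependent, and the populations being compared may differ in shape.

We keep the number of samples fixed and exclude a block that contains almost all coordinates. Both restrictions are implied by the assumptions of Jiang and Qi.

The proofs rest on two comparisons with normal data. Proposition 5.1 handles many log determinants jointly when $p/n$ stays away from $1$. It uses Lindeberg's replacement method (see Chatterjee (2006)) and standard leave-one-out identities (see Bai and Silverstein (2010)). Proposition 5.2 compares moment generating functions for all $p<n$. It starts from Girko's method of perpendiculars (see Nguyen and Vu (2014)) and shows that the kurtosis along the successive orthogonal complements decays. The main outside inputs for log-concave laws are the inequalities of Letwin (2026) and Klartag (2023).

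Section 2 states the six theorems. Section 3 studies the sizes of the tests and corrects them. Section 4 contains a discussion, and Section 5 contains the proofs.

## 2 Main Results

We write $|x|$ for the Euclidean norm, $\|M\|_F$ and $\|M\|_{op}$ for the Frobenius and operator norms, and $\|Y\|_s=(E|Y|^s)^{1/s}$. A random vector is *isotropic* if it has mean $0$ and covariance $I$.

Fix constants $c_0,c_1,c_2,\dots$. An isotropic vector $x\in\mathbb R^p$ is called *regular* if the following hold.

- **(R1)** $\|x'Mx-\operatorname{tr}M\|_s\le c_s\|M\|_F$ for all symmetric $M$ and all integers $s\ge2$.
- **(R2)** For every unit vector $\theta$, the variable $\theta'x$ has a density bounded by $c_1$.
- **(R3)** For every $r\le p$ and all orthonormal $\theta_1,\dots,\theta_r$, the joint fourth cumulants satisfy
$$\sum_{a,b,c,d\le r}\operatorname{cum}(\theta_a'x,\theta_b'x,\theta_c'x,\theta_d'x)^2\le c_0r^{3/2}.$$

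A vector with mean $\mu$ and nonsingular covariance $\Sigma$ is regular if $\Sigma^{-1/2}(x-\mu)$ is.

**PROPOSITION 2.1** *The following isotropic vectors are regular, with constants independent of $p$:*

*(a) all vectors with a log-concave density;*

*(b) vectors satisfying (R2) and the Poincaré inequality $\operatorname{Var}f(x)\le C_PE|\nabla f(x)|^2$ with a fixed $C_P$;*

*(c) vectors with independent components whose densities, and whose moments of each order, are uniformly bounded.*

Part (a) includes the uniform law on every convex body. The excess kurtosis of Mardia (1970) is
$$\kappa(x)=E\big[(x-\mu)'\Sigma^{-1}(x-\mu)\big]^2-p(p+2).$$
For regular vectors $|\kappa(x)|\le c_*p$ with a constant $c_*$, and the same holds for subvectors with their own dimension. For log-concave vectors $-2p\le\kappa(x)\le6p$ by (5.3) below, so we may take $c_*=6$.

**Standing assumption.** All observations are independent and regular, with the same constants. The observations in one sample share a mean vector and a covariance matrix, but need not share a law. Laws and sample sizes may depend on $p$, and limits are taken as $p\to\infty$.

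For a sample $x_1,\dots,x_n$ put
$$\bar x=\frac1n\sum_jx_j,\qquad A=\sum_j(x_j-\bar x)(x_j-\bar x)',\qquad S=\frac An,\qquad \bar\kappa=\frac1n\sum_j\kappa(x_j).$$
With $\psi=\Gamma'/\Gamma$, define for $n>p$
$$m(n,p)=n\sum_{i=1}^p\Big[\log\frac n2-\psi\Big(\frac{n-i}2\Big)\Big],\qquad v(n,p)=n^2\sum_{i=1}^p\Big[\psi'\Big(\frac{n-i}2\Big)-\frac2n\Big].$$
Each statistic $T$ below is $-2$ times the logarithm of a normal-theory likelihood ratio. Each theorem asserts that
$$\frac{T-\mu_n-\beta_n}{\sigma_n}\ \text{ converges in distribution to }N(0,1).\tag{2.1}$$
Only $\beta_n$ depends on the laws, and it vanishes for normal data.

### 2.1 Testing Sphericity

The hypothesis is $H_0:\Sigma=\lambda I$ with $\lambda$ unspecified. The statistic is
$$T_1=-n\log V_n=-n\log\det S+np\log(\operatorname{tr}S/p).$$

**THEOREM 1** *Let $n>p\to\infty$. Under the standing assumption and $H_0$, (2.1) holds for $T_1$ with*
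$$\mu_n=m(n,p)-p,\qquad\sigma_n^2=v(n,p),\qquad\beta_n=\bar\kappa/2.$$

### 2.2 Testing that Blocks of Components Are Uncorrelated

Split the coordinates into $k$ blocks of sizes $p_1,\dots,p_k$, where $k$ may depend on $p$. Partition $\Sigma$ and $S$ accordingly, and let $\bar\kappa_i$ be the average kurtosis of the $i$th subvectors. The hypothesis is $H_0:\Sigma_{il}=0$ for all $i\ne l$. The statistic is
$$T_2=-n\log\det S+n\sum_{i=1}^k\log\det S_{ii}.$$

**THEOREM 2** *Let $n>p\to\infty$ and $\max_ip_i\le(1-\delta)p$ for a fixed $\delta>0$. Under the standing assumption and $H_0$, (2.1) holds for $T_2$ with*
$$\mu_n=m(n,p)-\sum_im(n,p_i),\qquad\sigma_n^2=v(n,p)-\sum_iv(n,p_i),\qquad\beta_n=\frac12\Big(\bar\kappa-\sum_i\bar\kappa_i\Big).$$

Kurtosis is additive over independent blocks, so $\beta_n=0$ when the blocks are independent.

### 2.3 Testing Equality of Several Mean Vectors and Covariance Matrices

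Consider $k\ge2$ samples. The $i$th has size $n_i$, mean $\mu^{(i)}$, covariance $\Sigma_i$, and quantities $A_i,S_i,\bar\kappa_i$ as above. Let $n=\sum n_i$, and let $S$ be computed from the merged sample. The hypothesis is $H_0:\mu^{(1)}=\dots=\mu^{(k)},\ \Sigma_1=\dots=\Sigma_k$. The statistic is
$$T_3=n\log\det S-\sum_in_i\log\det S_i.$$

**THEOREM 3** *Let $k$ be fixed and $\min_in_i>p\to\infty$. Under the standing assumption and $H_0$, (2.1) holds for $T_3$ with*
$$\mu_n=\sum_im(n_i,p)-m(n,p),\qquad\sigma_n^2=\sum_iv(n_i,p)-v(n,p),\qquad\beta_n=\frac12\sum_i\Big(1-\frac{n_i}n\Big)\bar\kappa_i.$$

The sample sizes need not be comparable.

### 2.4 Testing Equality of Several Covariance Matrices

Now $H_0:\Sigma_1=\dots=\Sigma_k$, and the means are arbitrary. With $W=\sum_iA_i$, Bartlett's modified statistic is
$$T_4=(n-k)\log\det\frac W{n-k}-\sum_i(n_i-1)\log\det\frac{A_i}{n_i-1}.$$

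**THEOREM 4** *Let $k$ be fixed and $\min_in_i>p\to\infty$. Under the standing assumption and $H_0$, (2.1) holds for $T_4$ with $\sigma_n$ and $\beta_n$ as in Theorem 3 and*
$$\mu_n=\sum_im^*(n_i,p)-m^*(n-k+1,p),\qquad m^*(N,p)=(N-1)\sum_{l=1}^p\Big[\log\frac{N-1}2-\psi\Big(\frac{N-l}2\Big)\Big].$$

### 2.5 Testing a Given Mean Vector and Covariance Matrix

After an affine change of variables, the hypothesis is $H_0:\mu=0,\ \Sigma=I$. The statistic is
$$T_5=\sum_j(|x_j|^2-p)-n\log\det S.$$

**THEOREM 5** *Let $n>p\to\infty$. Under the standing assumption and $H_0$, (2.1) holds for $T_5$ with $\mu_n=m(n,p)$, $\sigma_n^2=v(n,p)$ and $\beta_n=\bar\kappa/2$.*

### 2.6 Testing that All Components Are Uncorrelated

The hypothesis $H_0$ is that $\Sigma$ is diagonal. The statistic is $T_6=-n\log\det\hat R$, where $\hat R$ is the sample correlation matrix. Let $\bar\kappa_i$ be the average excess kurtosis of the $i$th coordinate.

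**THEOREM 6** *Let $n>p\to\infty$. Under the standing assumption and $H_0$, (2.1) holds for $T_6$ with*
$$\mu_n=m(n,p)-p\,m(n,1),\qquad\sigma_n^2=v(n,p)-p\,v(n,1),\qquad\beta_n=\frac12\Big(\bar\kappa-\sum_{i=1}^p\bar\kappa_i\Big).$$

## 3 Sizes of the Tests

### 3.1 The Normal-Theory Critical Values

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The next statement follows at once from (2.1).

**COROLLARY 1** *In each of Theorems 1–6,*
$$P(T>\mu_n+z_\alpha\sigma_n)=1-\Phi(z_\alpha-\beta_n/\sigma_n)+o(1).$$
*Thus the normal-theory test has asymptotic size $\alpha$ if and only if $\beta_n/\sigma_n\to0$.*

We always have $\beta_n=O(p)$. The proofs show that $\sigma_n/p\to\infty$ if $p/n\to1$, or if some $p/n_i\to1$. In that case no correction is needed.

Otherwise the error can be large. For the sphericity test with $p/n\to0$ we have $\sigma_n\sim p$. Independent exponential coordinates give $\kappa=6p$, and the nominal 5% test then has limiting size about $0.91$. The uniform law on a ball gives $\kappa=-2p(p+2)/(p+4)$ and limiting size about $0.004$.

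### 3.2 A Correction Computed from the Data

For a sample of size $n$ in dimension $p$, put $d_j=(x_j-\bar x)'S^{-1}(x_j-\bar x)$ and
$$\tilde\kappa=\frac1{n(1-p/n)^2}\sum_{j=1}^n(d_j-p)^2-\frac{2p}{1-p/n}.$$
Let $\hat\kappa$ be the point of $[-c_*p,c_*p]$ nearest to $\tilde\kappa$. Here $c_*$ is assumed known, as it is for log-concave data. Define $\hat\beta_n$ by replacing each average kurtosis in $\beta_n$ by the estimate from the corresponding sample or block, computed with its own size and dimension.

**THEOREM 7** *Under the assumptions of any of Theorems 1–6, $(\hat\beta_n-\beta_n)/\sigma_n\to0$ in probability. Hence the test that rejects when $T>\mu_n+\hat\beta_n+z_\alpha\sigma_n$ has asymptotic size $\alpha$.*

## 4 Conclusions and Discussions

For regular populations, non-normality affects the six null limits only through $\beta_n$, which can be estimated. We add four comments.

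(1) For normal data we recover the six CLTs of Jiang and Qi (2015). Their Theorem 6 for spherical columns is included, because its statistic has the normal-theory law. When their conditions on the sizes hold, the convergence of types theorem shows that their closed-form constants, rescaled to our $T$, may replace $\mu_n$ and $\sigma_n$ in (2.1).

(2) The laws may change arbitrarily with $p$. The convergence is therefore uniform over all log-concave populations satisfying $H_0$.

(3) Regularity excludes discrete laws and laws with only finitely many moments. Our theorems therefore do not contain the results for independent components under weak moment conditions.

(4) We do not treat alternatives, a growing number of samples, or partitions with $\max_ip_i/p\to1$.

## 5 Proofs

Under its null hypothesis, each statistic is unchanged when the observations are standardized. So all observations are isotropic from now on. We write $E^\circ$ for expectation when they are standard normal. By passing to subsequences, we assume in the proofs of the theorems that $p/n$ and all $p/n_i$ converge.

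Constants $C$ may depend on the regularity constants, on moment orders, and on fixed parameters such as $\delta$ and $L$. We write $Y=O_*(a)$ if $\|Y\|_s\le C_sa$ for every $s\ge2$. Where inverse matrices occur, this is required only for sample sizes above a threshold that may depend on $s$ and the fixed parameters. Such bounds can be added and multiplied, and they survive conditional expectation. For symmetric matrices put $\langle M_1,M_2\rangle=\operatorname{tr}(M_1M_2)$.

Let $F$ be a function of independent variables, and let $F_j$ not depend on the $j$th one. Burkholder's inequality for the Doob martingale gives
$$\|F-EF\|_s^2\le C_s\sum_j\|F-F_j\|_s^2.\tag{5.1}$$

### 5.1 A Preparation

For independent, isotropic, regular $x_1,\dots,x_n\in\mathbb R^p$, define
$$U=\sum_j(|x_j|^2-p)-n\log\det S.\tag{5.2}$$
Consider a finite family of nonempty sets $J_a\subset\{1,\dots,n\}$ and $I_a\subset\{1,\dots,p\}$, with sizes $N_a$ and $p_a$. Let $U_a$ and $\bar\kappa_a$ be computed from the observations in $J_a$ and the coordinates in $I_a$.

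**PROPOSITION 5.1** *Fix $\delta,L>0$. Suppose that there are at most $L$ distinct sets $J_a$, and that each coordinate lies in $I_a$ for at most $L$ indices $a$. Suppose also that $p\le N_a$ and $p_a\le(1-\delta)N_a$ for all $a$. Given signs $\lambda_a=\pm1$, put*
$$H=\frac1p\sum_a\lambda_aU_a,\qquad h=\frac1{2p}\sum_a\lambda_a\bar\kappa_a.$$
*Then, for all large $p$,*
$$\sup_{|t|\le L}\big|Ee^{it(H-h)}-E^\circ e^{itH}\big|\le Cp^{-1/4}.$$

**PROPOSITION 5.2** *There is $t_0>0$ such that, for all $1\le p<n$ and $|t|\le t_0$,*
$$\big|\log E(\det A)^t-\log E^\circ(\det A)^t\big|\le C|t|.$$

We first verify the examples of Section 2 and prove two lemmas.

**Proof of Proposition 2.1.** (a) We use four facts about an isotropic log-concave vector $x\in\mathbb R^p$. The first is Theorem 1.2 of Letwin (2026):
$$\operatorname{Var}(x'Mx)\le8\|M\|_F^2\quad\text{for symmetric }M.\tag{5.3}$$
Second, $\|f(x)\|_s\le C_s\|f(x)\|_2$ for polynomials $f$ of degree at most two (Carbery and Wright (2001)). Third, marginals are log-concave, and a log-concave density on $\mathbb R$ with variance one is at most $1$ (Lovász and Vempala (2007)). Fourth, $x$ satisfies the Poincaré inequality with $C_P\le C\log(2p)$ (Klartag (2023)). The first three facts give (R1) and (R2).

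For (R3), let $w=(\theta_1'x,\dots,\theta_r'x)'$. Let $\mathcal T$ be its fourth cumulant tensor, and let $\|\mathcal T\|^2$ be the sum in (R3). As an operator on symmetric matrices,
$$\langle M_1,\mathcal TM_2\rangle=\operatorname{Cov}(w'M_1w,w'M_2w)-2\langle M_1,M_2\rangle.$$
So $\mathcal T$ has bounded operator norm by (R1). Applying (R1) to the coordinates of $\mathcal T(ww')$ in an orthonormal basis gives $E\|\mathcal T(ww')\|_F^2\le C(r+\|\mathcal T\|^2)$.

The map $F(w)=\mathcal T(ww')w$ has Jacobian $3\mathcal T(ww')$. If $C_P$ is the Poincaré constant of $w$, then
$$\|\mathcal T\|^2+3\langle I,\mathcal TI\rangle=E[w'F(w)]\le\Big(r\sum_a\operatorname{Var}F_a(w)\Big)^{1/2}\le C\big(rC_P(r+\|\mathcal T\|^2)\big)^{1/2}.$$
Since $|\langle I,\mathcal TI\rangle|\le Cr$ and $C_P\ge1$, we get $\|\mathcal T\|^2\le CrC_P\le Cr\log(2r)$. This proves (R3). For related bounds on third moments and on inner products, see Eldan (2013) and Jiang et al. (2020).

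(b) The Poincaré inequality implies $\|f-Ef\|_s\le C_s\big\||\nabla f|\big\|_s$ for $s\ge2$; see Milman (2009). Linear functions $f$ give $|Mx|=O_*(\|M\|_F)$, and then $f=x'Mx$ gives (R1). Projections inherit the Poincaré inequality, so the argument above gives (R3).

(c) Condition (R1) follows from Lemma B.26 of Bai and Silverstein (2010). If the component densities are at most $c$, then the density of $\theta'x$ is at most $\sqrt2c$; see Rudelson and Vershynin (2015). Finally, let $P$ project onto the span of the $\theta_a$, and let $\kappa_i$ be the fourth cumulant of the $i$th component. Then $\|\mathcal T\|^2=\sum_{i,l}\kappa_i\kappa_lP_{il}^4\le C\sum_{i,l}P_{il}^2=Cr$. ■

Subvectors of an isotropic regular vector $x$ are regular. So is $(x',g')'$, with enlarged constants, when $g$ is an independent standard normal vector. For (R1), condition on $g$ in the cross term. For (R2), one of the two parts of $\theta$ has length at least $1/\sqrt2$. For (R3), the cumulant tensor on an $r$-dimensional subspace is that of $x$ composed with a contraction of rank at most $r$.

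We call $z=(1,x')'\in\mathbb R^q$, where $q=p+1$, the *lift* of $x$. Its first coordinate has index $0$. Then $Ezz'=I$ and $\det\big(\sum_jz_jz_j'\big)=n\det A$. Put
$$K_z(M_1,M_2)=\operatorname{Cov}(z'M_1z,z'M_2z)-2\langle M_1,M_2\rangle,\qquad K_z(M)=K_z(M,M).$$
Note that $K_z(I)=\kappa(x)-2$.

**LEMMA 5.1** *Let $z$ be the lift of an isotropic regular vector.*

*(i) We have $\theta'z=O_*(|\theta|)$, and $z'Mz-\operatorname{tr}M=O_*(\|M\|_F)$ for every square matrix $M$. Hence $|K_z(M_1,M_2)|\le C\|M_1\|_F\|M_2\|_F$.*

*(ii) For unit $\theta$, $\tau>0$ and $0<\varepsilon<1$, we have $P(|\theta'z|\le\tau)\le C_\varepsilon\tau^{1-\varepsilon}$.*

*(iii) Let $D$ be a square-integrable random symmetric matrix whose range lies in a fixed subspace of dimension $r$. Let $\tilde D$ be an independent copy. Then*
$$E|K_z(D)|\le Cr^{3/4}\|\langle D,\tilde D\rangle\|_2.$$
*If $\|\langle M,D\rangle\|_2\le\eta\|M\|_F$ for all symmetric $M$, then $E|K_z(D)|\le Cr^{7/4}\eta^2$.*

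**Proof.** (i) Condition (R1) with a matrix of rank one controls linear forms. The centered quadratic form in $z$ is a linear form in $x$ plus a centered quadratic form in $x$.

(ii) Write $\theta=(\theta_0,\theta_1')'$. We may assume $\tau^\varepsilon\le1/4$. If $|\theta_1|\ge\tau^\varepsilon$, use (R2). Otherwise $|\theta_0|\ge3/4$, so the event forces $|\theta_1'x|\ge1/2$. Markov's inequality with a moment of order at least $1/\varepsilon$ bounds its probability by $C\tau$.

(iii) Restrict $K_z$ to the symmetric matrices with range in the subspace. Those whose row $0$ vanishes form a space of codimension at most $r$. On that space $K_z$ is the cumulant tensor in (R3). By (i), each remaining row and column of the matrix of $K_z$ in an orthonormal basis has bounded length. So the eigenvalues $\ell_\alpha$ of the restriction satisfy $\sum\ell_\alpha^2\le Cr^{3/2}$. With orthonormal eigenvectors $M_\alpha$,
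$$E|K_z(D)|\le\sum_\alpha|\ell_\alpha|E\langle M_\alpha,D\rangle^2\le Cr^{3/4}\Big(\sum_{\alpha,\gamma}\big(E\langle M_\alpha,D\rangle\langle M_\gamma,D\rangle\big)^2\Big)^{1/2}.$$
The last factor equals $\|\langle D,\tilde D\rangle\|_2$. Under the extra assumption it is at most $\eta(E\|\tilde D\|_F^2)^{1/2}\le r\eta^2$. ■

**LEMMA 5.2** *Let $z,z_1,\dots,z_{N'}$ be independent lifts in $\mathbb R^q$, where $N'=N+O(1)$ and $q-1\le(1-\delta)N$. Put*
$$B=\Big(\sum_jz_jz_j'\Big)^{-1},\qquad b=\frac1{1+\operatorname{tr}B},\qquad D=\frac IN-bB,$$
$$\xi=b(z'Bz-\operatorname{tr}B),\qquad\rho=\frac1{1+z'Bz}.$$
*Then, for every deterministic symmetric $M$,*
$$\|B\|_{op}=O_*(1/N),\qquad\xi=O_*(\sqrt q/N),\qquad\rho=b-b\xi+O_*(q/N^2),\tag{5.4}$$
$$\langle M,D\rangle=O_*(\|M\|_FN^{-3/2}),\qquad\|D\|_F=O_*(qN^{-3/2}),\qquad b=1-\frac qN+O_*(\sqrt qN^{-3/2}),\tag{5.5}$$
$$E\big|K_z(bB)-K_z(I)/N^2\big|\le CqN^{-9/4}.\tag{5.6}$$

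**Proof.** *Step 1.* We use a net obtained by random rounding, as in Livshyts (2021). Let $Z$ have rows $z_j'$. Put $\varepsilon=\delta/2$, so that $q\le(1-\varepsilon)N'$ for large $N$. For $0<\tau<1/2$ put $\eta=\tau^{1+\varepsilon/4}$. Let $\mathcal N$ be the set of points of $(\eta/\sqrt q)\mathbb Z^q$ with length in $[1/2,2]$. Comparing volumes shows that it has at most $(C/\eta)^q$ points.

Round the coordinates of a unit vector $\theta$ to neighboring lattice values, independently and without bias. The result $\tilde\theta$ lies in $\mathcal N$, and the mean of $|Z(\theta-\tilde\theta)|^2$ over the rounding is at most $\eta^2\|Z\|_F^2/q$. Suppose that $\|Z\|_F\le\tau^{-\varepsilon/4}\sqrt{N'q}$, which fails with probability at most $C_s\tau^s$ for every $s$. Then $|Z\theta|\le\tau\sqrt{N'}$ implies $|Z\tilde\theta|\le2\tau\sqrt{N'}$ for some $\tilde\theta\in\mathcal N$.

For a fixed $\tilde\theta$, Lemma 5.1(ii) bounds the probability of the last inequality by
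$$e^{4N'}\prod_jE\exp\big(-(\tilde\theta'z_j)^2/\tau^2\big)\le(C\tau^{1-\varepsilon/4})^{N'}.$$
A union bound gives
$$P\Big(\min_{|\theta|=1}|Z\theta|\le\tau\sqrt{N'}\Big)\le(C\tau^{\varepsilon/2})^{N'}+C_s\tau^s.$$
For $\tau$ below a fixed constant, the first term is at most $\tau^{\varepsilon N'/4}$. This proves the first bound in (5.4). The second follows from Lemma 5.1(i), and the third from $\rho=b/(1+\xi)=b-b\xi+\rho\xi^2$.

*Step 2.* Let $B_j,b_j,\xi_j,\rho_j$ be defined with $z_j$ removed from the sum and used as $z$. The Sherman–Morrison formula gives
$$B=B_j-\rho_jB_jz_jz_j'B_j,\qquad Bz_j=\rho_jB_jz_j.\tag{5.7}$$
Take $\|M\|_F=1$. Then $\operatorname{tr}MB=O_*(\sqrt q/N)$ and $\operatorname{tr}(B_jMB_j)=O_*(\sqrt q/N^2)$. By (5.7), (5.4) and Lemma 5.1(i),
$$\operatorname{tr}MB=\operatorname{tr}MB_j-b_j\operatorname{tr}(B_jMB_j)+O_*(N^{-2}).\tag{5.8}$$
So (5.1) gives $\operatorname{tr}MB-E\operatorname{tr}MB=O_*(N^{-3/2})$. The choice $M=I/\sqrt q$ gives $b-Eb=O_*(\sqrt qN^{-3/2})$. Therefore $b\operatorname{tr}MB$ is within $O_*(N^{-3/2})$ of its mean.

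To find the mean, write
$$\operatorname{tr}M=\sum_jz_j'MBz_j=\sum_j\rho_j\,z_j'MB_jz_j.$$
Here $z_j'MB_jz_j=\operatorname{tr}MB_j+O_*(1/N)$, and $\xi_j$ has mean zero given $B_j$. By (5.4), the $j$th term has mean $E[b_j\operatorname{tr}MB_j]+O(\sqrt q/N^2)$. By (5.8),
$$\operatorname{tr}MB_j-\operatorname{tr}MB=O_*(\sqrt q/N^2),\qquad b_j-b=O_*(q/N^2).$$
Hence $\operatorname{tr}M=N'E[b\operatorname{tr}MB]+O(\sqrt q/N)$, and so $E\langle M,D\rangle=O(\sqrt q/N^2)$. This proves the first bound in (5.5). Summing over entries gives the second. The third follows from $\operatorname{tr}D=q/N-1+b$.

*Step 3.* We have
$$K_z(bB)-K_z(I)/N^2=-2K_z(I,D)/N+K_z(D).$$
The linear functional $K_z(I,\cdot)$ has norm at most $C\sqrt q$. By (5.5) and Lemma 5.1(iii), the expected modulus is at most $C(\sqrt qN^{-5/2}+q^{7/4}N^{-3})$. This implies (5.6). ■

**Proof of Proposition 5.1.** For an observation $j$ lying in some $J_a$, put
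$$\nu_j=\min\{N_a:j\in J_a\},\qquad h_j=\sum_{a:\,j\in J_a}\frac{\lambda_a\kappa(x_{j,I_a})}{2pN_a},$$
where $x_{j,I_a}$ is the subvector of $x_j$ indexed by $I_a$. Then $\sum_jh_j=h$, $h_j=O(1/\nu_j)$, $\nu_j\ge p$ and $\sum_j1/\nu_j\le L$.

We replace the observations by normal ones, one at a time, and remove $h_j$ from the centering at step $j$. It suffices to show that this step changes the characteristic function by $O(p^{-1/4}/\nu_j)$.

Fix $j$ and write $\nu=\nu_j$. Sums over $a$ are now restricted to $j\in J_a$. Let $z$ be the lift placed in position $j$. It is either the lift $z_j$ of $x_j$ or the lift $\zeta$ of a normal vector. Let $z_a$ be its restriction to $\{0\}\cup I_a$, and put $q_a=p_a+1$. Define $B_a,b_a,D_a,\xi_a$ by Lemma 5.2, from the other observations in $J_a$ and with $N=N_a$.

We have $\det(B_a^{-1}+z_az_a')=(1+\xi_a)/(b_a\det B_a)$. Put $\omega_a=\lambda_aN_a/p$. Then $H$ equals a term free of $z$ plus $Q+R$, where
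$$Q=\sum_a\omega_a(z_a'D_az_a-\operatorname{tr}D_a),\qquad R=\sum_a\omega_a\big(\xi_a-\log(1+\xi_a)\big).$$
Since $1+\xi_a\ge b_a$,
$$|\xi_a-\log(1+\xi_a)-\xi_a^2/2|\le|\xi_a|^3/b_a,\qquad1/b_a=O_*(1).$$
Using $\sum_aq_a\le2Lp$, (5.4) and (5.5), we get
$$Q=O_*(\nu^{-1/2}),\qquad\sum_a\omega_a\xi_a^2=O_*(\nu^{-1}),\qquad R=\frac12\sum_a\omega_a\xi_a^2+O_*(\nu^{-3/2}).$$
Therefore, for $u\in\{0,h_j\}$,
$$e^{it(Q+R-u)}=1+it\Big(Q+\frac12\sum_a\omega_a\xi_a^2-u\Big)-\frac{t^2}2Q^2+O_*(\nu^{-3/2}).\tag{5.9}$$

Extend all matrices by zeros to size $p+1$, and let $\mathrm{Id}_a$ denote the extended identity on $\{0\}\cup I_a$. Let $D_a^0$ be $D_a$ with its $(0,0)$ entry set to zero, and put $D=\sum_a\omega_aD_a^0$. Coordinate $0$ of $z$ equals one, so $Q=z'Dz-\operatorname{tr}D$.

Put $\Delta=K_{z_j}-K_\zeta$, so that $\Delta(\mathrm{Id}_a)=\kappa(x_{j,I_a})$. Given the other observations, the expectations of (5.9) for $(z,u)=(z_j,h_j)$ and for $(z,u)=(\zeta,0)$ differ by
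$$\frac{it}2\sum_a\omega_a\Big[\Delta(b_aB_a)-\frac{\Delta(\mathrm{Id}_a)}{N_a^2}\Big]-\frac{t^2}2\Delta(D)+O_*(\nu^{-3/2}).$$
By (5.6), the first term has expected modulus $O(\nu^{-5/4})$.

For the second term, let tildes denote an independent copy of the whole family of matrices. The product $\langle D_a^0,\tilde D_c^0\rangle$ vanishes if $I_a\cap I_c$ is empty. Otherwise it involves only entries indexed by $\{0\}\cup(I_a\cap I_c)$. Each entry of $\tilde D_c$ is $O_*(N_c^{-3/2})$. Conditioning on $\tilde D_c$ and using (5.5), we get
$$\|\langle D_a^0,\tilde D_c^0\rangle\|_2\le C\,\#(I_a\cap I_c)\,(N_aN_c)^{-3/2}.$$
Since $\sum_{a,c}\#(I_a\cap I_c)\le L^2p$, it follows that $\|\langle D,\tilde D\rangle\|_2\le C/(p\nu)$. Lemma 5.1(iii) gives $E|\Delta(D)|\le Cp^{-1/4}/\nu$. As $\nu\ge p$, all three errors have the required size. ■

**Proof of Proposition 5.2.** Steps 1–3 treat the case $p=n-1$.

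*Step 1.* Let $\mathcal F_r=\sigma(z_{r+1},\dots,z_n)$. Let $P_r$ be the projection onto the orthogonal complement of $z_{r+1},\dots,z_n$ in $\mathbb R^n$. By Lemma 5.1(ii), it has rank $r$ almost surely. Put $Y_r=z_r'P_rz_r/r$. Gram–Schmidt orthogonalization gives
$$\det A=(n-1)!\prod_{r=1}^nY_r.$$
Conditionally on $\mathcal F_r$, the variable $Y_r$ has mean one and variance $(2r+K_{z_r}(P_r))/r^2$, and $Y_r-1=O_*(r^{-1/2})$. It is an average of $r$ squares $(\theta'z_r)^2$ with $|\theta|=1$. So Jensen's inequality and Lemma 5.1(ii) give $E(Y_r^{-1/4}\mid\mathcal F_r)\le C$.

For $|t|\le1/16$ and $y>0$,
$$\Big|y^t-1-t(y-1)-\frac{t(t-1)}2(y-1)^2\Big|\le C|t|\,|y-1|^3(1+y^{-1/8}).$$
For $y\ge1/2$ this is Taylor's theorem. For $y<1/2$ it follows from $|y^t-1|\le C|t|y^{-1/8}$. Put $\varphi_r=E(Y_r^t\mid\mathcal F_r)$ and $a_r=|K_{z_r}(P_r)|/r^2\le C/r$. If $t_0$ is small, then
$$\Big|\log\varphi_r-\frac{t(t-1)}r\Big|\le C|t|(a_r+r^{-3/2}).\tag{5.10}$$
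Let $E_t$ denote expectation under the probability measure with density $\prod_r(Y_r^t/\varphi_r)$. Under this measure, the law of $z_r$ given $\mathcal F_r$ is its original law weighted by $Y_r^t/\varphi_r$. Also
$$E\prod_rY_r^t=E_t\prod_r\varphi_r.\tag{5.11}$$

*Step 2.* Fix $j$, and put $K=K_{z_j}$ and $f_r=|K(P_r)|/r\le C$. We claim that
$$E_t(f_{r-1}\mid\mathcal F_r)\le(1-1/r)f_r+Cr^{-5/4},\qquad r\ge2.\tag{5.12}$$
Work conditionally on $\mathcal F_r$. Write $P=P_r$, $Y=Y_r$ and $D=Pz_rz_r'P-P$. Then $P_{r-1}=P-\Pi$, where $\Pi=(P+D)/(rY)$ is a projection of rank one. Hence
$$K(P_{r-1})=(1-2/r)K(P)+\Theta,\qquad\Theta=-2K(P,\Pi-P/r)+K(\Pi).$$
We always have $|\Theta|\le C\sqrt r$. The event $Y\notin[1/2,2]$ has probability $O(r^{-2})$, and the weight has bounded second moment. By the Cauchy–Schwarz inequality, this event contributes $O(r^{-1/2})$ to $E_t|\Theta|$.

When $Y\in[1/2,2]$, the weight is bounded. Since $\Pi-P/r=(D-(Y-1)P)/(rY)$, we then have
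$$|\Theta|\le C\Big(\frac{|K(P,D)|}r+|Y-1|+\frac1r+\frac{|K(D)|}{r^2}\Big).$$
Lemma 5.1(i) gives $\langle M,D\rangle=O_*(\|M\|_F)$, and so $E|K(P,D)|\le C\sqrt r$. Lemma 5.1(iii) gives $E|K(D)|\le Cr^{7/4}$. Thus $E_t|\Theta|\le Cr^{-1/4}$. Now (5.12) follows from $(r-1)f_{r-1}\le(r-2)f_r+|\Theta|$.

*Step 3.* Iterating (5.12) gives $E_t(f_j\mid\mathcal F_r)\le C(j/r+j^{-1/4})$ for $r\ge j$. Since $a_j=f_j/j$, there is a constant $C_1$ such that
$$E_t\Big(\sum_{j\le r}a_j\,\Big|\,\mathcal F_r\Big)\le C_1\quad\text{for every }r.$$
We now use the argument of Khasminskii (1959). Put $\Lambda=\sum_ja_j$. Then
$$\Lambda^l\le l!\sum_{j_1\ge\dots\ge j_l}a_{j_1}\cdots a_{j_l}.$$
Each $a_j$ is $\mathcal F_j$-measurable, so successive conditioning gives $E_t\Lambda^l\le l!\,C_1^l$. Hence $E_te^{u\Lambda}\le(1-C_1u)^{-1}$ for $0\le u<1/C_1$. Jensen's inequality gives $E_te^{-u\Lambda}\ge e^{-C_1u}$. After decreasing $t_0$, (5.10) and (5.11) yield
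$$\log E(\det A)^t=t\log(n-1)!+t(t-1)\sum_{r=1}^n\frac1r+O(|t|).$$
The same formula holds for normal data. This settles the case $p=n-1$.

*Step 4.* Let $d=n-1-p\ge1$. Append $d$ independent standard normal coordinates to each observation. Let $G$ be the $n\times d$ matrix of the new coordinates, and let $\tilde A$ be the enlarged version of $A$. By the Schur complement formula,
$$\det\tilde A=\det A\cdot\det(G'\Pi_0G).$$
Here $\Pi_0$ projects onto the orthogonal complement of the constant vector and the $p$ original data columns. It has rank $d$. So $G'\Pi_0G$ is independent of $A$ and has the $d\times d$ standard Wishart law with $d$ degrees of freedom. Its determinant contributes the same finite factor to $E(\det\tilde A)^t$ and to $E^\circ(\det\tilde A)^t$. Apply Step 3 to $\tilde A$ and cancel this factor. ■

We also need some facts about normal data.

**LEMMA 5.3** *For normal data, $U$ has mean $m(n,p)$ and variance $v(n,p)$. Let $\gamma_r(n,p)$ be its $r$th cumulant.*

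*(i) $v(n,p)$ is nonincreasing in $n$, and $v(n,p)/(p(p+3))$ is nondecreasing in $p$.*

*(ii) $p^2\le v(n,p)\le Cp^2n^2/(n-p)^2$, and $v(n,p)/n^2\to\infty$ if $p/n\to1$.*

*(iii) For $r\ge3$, $\gamma_r(n,p)$ is nonnegative and superadditive in $p$. Moreover $\gamma_r(n,p)/v(n,p)^{r/2}\to0$ whenever $n>p\to\infty$.*

**Proof.** The moment formula in Corollary 8.5.4 of Muirhead (1982), restated as Lemma 5.9 of Jiang and Qi (2015), says that for $t<(n-p)/2$,
$$\log E^\circ e^{tU/n}=-pt\log\frac{2e}n-p\Big(\frac n2-t\Big)\log\Big(1-\frac{2t}n\Big)+\sum_{i=1}^p\log\frac{\Gamma(\frac{n-i}2-t)}{\Gamma(\frac{n-i}2)}.$$
Differentiation gives the mean and variance. The integral formula for the derivatives of $\psi$ gives, for $r\ge2$,
$$\gamma_r(n,p)=n^r\sum_{i=1}^p\int_0^\infty u^{r-2}e^{-nu/2}g_i(u)\,du,\qquad g_i(u)=\frac{ue^{iu/2}}{1-e^{-u}}-1.$$
The functions $g_i$ are nonnegative and increase with $i$. This gives nonnegativity and superadditivity.

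Each $g_i$ is convex, with $g_i(0)=0$ and $g_i'(0)=(i+1)/2$. Therefore
$$v(n,p)=\sum_i\int_0^\infty e^{-w/2}\,ng_i(w/n)\,dw$$
is nonincreasing in $n$ and is at least $p(p+3)$.

The function $\phi(i)=\psi'((n-i)/2)-2/n$ is convex in the real variable $i<n$. Also $\phi(-1)\le0$, because $g_{-1}(u)=u/(2\sinh(u/2))-1\le0$. So $\phi(i)/(i+1)$ is nondecreasing. Averaging it over $i\le p$ with weights $i+1$ completes (i).

Next, $g_i(u)\le\min(2iu,1+u)e^{iu/2}$. Hence $\gamma_r\le C_rp^2n^r/(n-p)^r$ for $r\ge2$, and $\gamma_r\le C_rn^r$ for $r\ge3$. Finally, $\psi'(a)\ge1/a$ gives $v(n,p)/n^2\ge2\log(n/(n-p))-2$. These bounds prove (ii). They also prove the limit in (iii), by treating separately the subsequences on which $p/n$ tends to a limit below $1$ and those on which it tends to $1$. ■

**LEMMA 5.4** *If $n>p\to\infty$, then $(U-m(n,p)-\bar\kappa/2)/\sqrt{v(n,p)}$ converges in distribution to $N(0,1)$.*

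**Proof.** Write $\sigma^2=v(n,p)$. For normal data the claim follows from Lemma 5.3(iii) and the method of moments. If $\lim p/n<1$, apply Proposition 5.1 with a single term and $t=up/\sigma$, where $u$ is fixed. This value of $t$ is bounded because $\sigma\ge p$.

If $p/n\to1$, then $n/\sigma\to0$. Both $\bar\kappa=O(p)$ and $\sum_j(|x_j|^2-p)=O_P(\sqrt{np})$ are negligible compared with $\sigma$. Up to an affine function of $t$, $\log E^\circ(\det A)^t$ equals $\sum_i\log\Gamma(\frac{n-i}2+t)$. Its second derivative at zero is $(\sigma^2+2np)/n^2$. Its third derivative on $|t|\le1/4$ is bounded by $C\sum_i(n-i)^{-2}\le C$. Proposition 5.2 with $t=-un/\sigma$ now gives
$$\log E\exp\Big\{-\frac{un}\sigma\big(\log\det A-E^\circ\log\det A\big)\Big\}\to\frac{u^2}2$$
for every real $u$. Together with (5.2), this proves the lemma. ■

### 5.2 Proof of Theorem 1

Put $w=\operatorname{tr}S/p-1$. Then
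$$T_1=U-n|\bar x|^2-np\big(w-\log(1+w)\big).$$
We have $\operatorname{Var}\big(\sum_j|x_j|^2\big)\le Cnp$ and $E\big(\sum_{j\ne l}x_j'x_l\big)^2=2n(n-1)p$. Hence $n|\bar x|^2=p+O_P(\sqrt p)$ and $w=O_P((np)^{-1/2})$. So $T_1=U-p+O_P(\sqrt p)$. Since $\sigma_n\ge p$, Lemma 5.4 finishes the proof. ■

### 5.3 Proof of Theorem 2

Let $U_i$ be (5.2) computed from the $i$th block. Then $T_2=U-\sum_iU_i$. By Lemma 5.3(i),
$$\sigma_n^2\ge v(n,p)\Big(1-\frac{\sum_ip_i(p_i+3)}{p(p+3)}\Big)\ge\frac{\delta p}{p+3}\,v(n,p).$$

In the normal null model, $T_2$ is ancillary and $(\bar x,S_{11},\dots,S_{kk})$ is complete and sufficient. By Basu's theorem and the independence of the blocks, $T_2,U_1,\dots,U_k$ are independent. So $T_2$ has mean $\mu_n$ and variance $\sigma_n^2$, and for $r\ge3$ its $r$th cumulant lies in $[0,\gamma_r(n,p)]$. Lemma 5.3(iii) gives the CLT for normal data.

If $\lim p/n<1$, apply Proposition 5.1 with $H=T_2/p$ and $t=up/\sigma_n$. Each coordinate occurs in two terms, and $ph=\beta_n$. This proves the theorem in that case.

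If $p/n\to1$, then $\sigma_n/p\to\infty$. Since $p_i\le(1-\delta)n$, we have $\sum_iv(n,p_i)\le Cp^2=o(\sigma_n^2)$. Proposition 5.1, applied to the block terms alone, shows that the characteristic function of
$$\frac1{\sigma_n}\sum_i\big(U_i-m(n,p_i)-\bar\kappa_i/2\big)$$
tends to $1$. So this variable tends to zero in probability. Also $\sigma_n^2\sim v(n,p)$, and Lemma 5.4 completes the proof. ■

### 5.4 Proof of Theorem 3

Let $U_i$ be (5.2) for the $i$th sample, and let $U$ be (5.2) for the merged sample. Then $T_3=\sum_iU_i-U$. Since $v(n,p)\le v(n_i,p)$ for every $i$,
$$\sigma_n^2\ge(1-1/k)\sum_iv(n_i,p)\ge p^2.\tag{5.13}$$

In the normal null model, $T_3$ is ancillary and $U$ is a function of the complete sufficient statistic $(\bar x,S)$. So $T_3$ and $U$ are independent. Hence $T_3$ has mean $\mu_n$, variance $\sigma_n^2$ and cumulants $\sum_i\gamma_r(n_i,p)-\gamma_r(n,p)$. Lemma 5.3(iii) and (5.13) give the CLT for normal data.

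If $\lim p/n_i<1$ for all $i$, apply Proposition 5.1 with $H=T_3/p$. The merged sample has average kurtosis $\sum_i(n_i/n)\bar\kappa_i$, so $ph=\beta_n$.

If some $p/n_i\to1$, then $\sigma_n/p\to\infty$. Since $p\le n/2$, we have $v(n,p)=O(p^2)$, and by Lemma 5.4 the centered term $U$ is $o_P(\sigma_n)$. The $k$ variables $U_i$ are independent, each satisfies Lemma 5.4, and $\sum_iv(n_i,p)\sim\sigma_n^2$. The theorem follows. ■

### 5.5 Proof of Theorem 4

**LEMMA 5.5** *Let $p\le n/2$. Let $e_1,\dots,e_n$ be real numbers with $\sum e_j=0$ and $\sum e_j^2=1$. Put $w=\sum_je_jz_j$ and $B=\big(\sum_{j\le n}z_jz_j'\big)^{-1}$. Then $w'Bw=p/n+O_*(\sqrt p/n)$.*

**Proof.** Use the notation of (5.7). Put $F=w'Bw$, $w_j=w-e_jz_j$ and $u_j=z_j'B_jw_j$. By (5.1), each coordinate of $w_j$ is $O_*(1)$. So $u_j=O_*(\sqrt q/n)$. Lemma 5.2 gives $\rho_j=1-q/n+O_*(\sqrt q/n)$. From (5.7),
$$Bw=B_jw_j+\rho_j(e_j-u_j)B_jz_j,\qquad F=w_j'B_jw_j+e_j^2-\rho_j(e_j-u_j)^2.\tag{5.14}$$
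Thus $F$ differs from $w_j'B_jw_j+e_j^2q/n$ by $O_*(|e_j|\sqrt q/n+q/n^2)$. By (5.1), $F-EF=O_*(\sqrt q/n)$.

The first identity in (5.14) also gives
$$F=\sum_je_jz_j'Bw=\sum_je_j^2(1-\rho_j)+\sum_je_j\rho_ju_j.$$
The first sum is $q/n+O_*(\sqrt q/n)$. In the second, $E[\rho_ju_j]=(1-q/n)Eu_j+O(q/n^2)$. Since $Ez_j=(1,0,\dots,0)'$ and $(B_jz_j)_0=O_*(1/n)$, (5.14) gives
$$Eu_j=E(B_jw_j)_0=E(Bw)_0+O(|e_j|/n+\sqrt q/n^2).$$
The term $E(Bw)_0$ cancels because $\sum e_j=0$. As $\sum|e_j|\le\sqrt n$, the second sum has mean $O(\sqrt q/n)$. ■

**Proof of Theorem 4.** Let $A=nS$ be computed from the merged standardized sample. For a statistic $Y$, write $[Y]=Y-E^\circ Y$. For a normal sample of size $N$, the Bartlett decomposition gives
$$E^\circ\log\det A=p\log2+\sum_{l=1}^p\psi\Big(\frac{N-l}2\Big).$$
For normal data $W$ is a Wishart matrix with $n-k$ degrees of freedom, so $E^\circ T_4=\mu_n$. Moreover,
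$$[T_4]-[T_3]=(n-k)\Big[\log\frac{\det W}{\det A}\Big]+\sum_i[\log\det A_i]-k[\log\det A].$$
By (5.2), Lemma 5.4 and (5.13), $[\log\det A_i]=O_P(1+\sigma_n/n_i)=o_P(\sigma_n)$. The same holds for $[\log\det A]$.

Let $X$ be the $n\times p$ data matrix. Let the $k-1$ columns of $G$ be an orthonormal basis of the vectors in $\mathbb R^n$ that are constant on each sample and sum to zero. Then $A-W=X'GG'X$, and so
$$\frac{\det W}{\det A}=\det(I_{k-1}-G'XA^{-1}X'G).$$
The lower right $p\times p$ block of $B$ is $A^{-1}$. Lemma 5.5 and polarization therefore give $G'XA^{-1}X'G=(p/n)I_{k-1}+O_P(\sqrt p/n)$. Hence
$$\log\frac{\det W}{\det A}=(k-1)\log\Big(1-\frac pn\Big)+O_P\Big(\frac{\sqrt p}n\Big).$$
For normal data, the expectation of the left side is
$$\sum_{l=1}^{k-1}\Big\{\psi\Big(\frac{n-p-l}2\Big)-\psi\Big(\frac{n-l}2\Big)\Big\}=(k-1)\log\Big(1-\frac pn\Big)+O\Big(\frac1n\Big).$$
Thus $[T_4]-[T_3]=o_P(\sigma_n)$, and Theorem 3 applies. ■

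### 5.6 Proofs of Theorems 5 and 6

Theorem 5 is Lemma 5.4, since $T_5=U$. Theorem 6 is Theorem 2 with $k=p$, all $p_i=1$ and $\delta=1/2$. ■

### 5.7 Proof of Theorem 7

**LEMMA 5.6** *As $n\to\infty$, $E|\tilde\kappa-\bar\kappa|=o(p)$, uniformly over $1\le p\le(1-\delta)n$ and over regular laws.*

**Proof.** It suffices to consider sequences along which $p$ is bounded or $p\to\infty$. Put $y=p/n$ and $\eta_j=n\xi_j/\sqrt p=O_*(1)$. We have $(1+d_j)/n=z_j'Bz_j=1-\rho_j$. By (5.4) and (5.5),
$$\frac{d_j-p}{(1-y)\sqrt p}=\eta_j+O_*(n^{-1/2}).$$
Put $V_j=\kappa(x_j)/p+2/(1-y)$. It is enough to prove that $n^{-1}\sum_j(\eta_j^2-V_j)\to0$ in $L^2$.

Let $E_j$ denote integration over $z_j$ alone. We first show that, uniformly in $j$,
$$E_j\eta_j^2-V_j\to0\quad\text{in }L^2.\tag{5.15}$$
All moments are bounded, so convergence in $L^1$ suffices. If $p$ is bounded, (5.5) gives $\eta_j=(|x_j|^2-p)/\sqrt p+O_*(n^{-1/2})$, and (5.15) follows.

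Suppose that $p\to\infty$. We have
$$E_j\eta_j^2=\frac{n^2}p\big(K_{z_j}(b_jB_j)+2b_j^2\operatorname{tr}B_j^2\big).$$
By (5.6), the first term contributes $\kappa(x_j)/p+o(1)$ in $L^1$. For the second, take any $B$ as in Lemma 5.2 with $N=n$. The matrix $B_l-B$ has rank one, so $\operatorname{tr}B_l^2-\operatorname{tr}B^2=O_*(n^{-2})$. Therefore
$$\operatorname{tr}B=\sum_l|Bz_l|^2=\sum_l\rho_l^2\,z_l'B_l^2z_l=N'b^2\operatorname{tr}B^2+O_*(\sqrt q/n).$$
On the other hand, $\operatorname{tr}B=1/b-1=q/(n-q)+O_*(\sqrt qn^{-3/2})$. Hence
$$\frac{n^2}p\,b^2\operatorname{tr}B^2=\frac1{1-y}+O_*(p^{-1/2}).$$
Applying this to $B_j$ proves (5.15).

For $l\ne j$, let $\eta_l^{(j)}$ be $\eta_l$ computed without $z_j$. By (5.7), removing $z_j$ changes $b_lB_l$ by $O_*(q/n^2)$ in Frobenius norm. So $\eta_l-\eta_l^{(j)}=O_*(n^{-1/2})$. By (5.15),
$$E(\eta_j^2-V_j)(\eta_l^2-V_l)=E\Big[(E_j\eta_j^2-V_j)\big((\eta_l^{(j)})^2-V_l\big)\Big]+o(1)=o(1),$$
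uniformly in $j\ne l$. The terms with $j=l$ are bounded, and the lemma follows. ■

**Proof of Theorem 7.** Truncation does not increase the estimation error, and $p/\sigma_n$ is bounded in all six theorems. Consider first the estimate from a whole sample. If the ratio of $p$ to its size has a limit below one, its error is $o_P(p)$ by Lemma 5.6. If the ratio tends to one, its error is at most $2c_*p=o(\sigma_n)$. For the blocks in Theorems 2 and 6 we have $p_i\le(1-\delta)n$, so Lemma 5.6 bounds their total expected error by $o(\sum_ip_i)=o(p)$. Thus $\hat\beta_n-\beta_n=o_P(\sigma_n)$, and the statement on the size follows from (2.1). ■
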